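# ON THE ERROR THRESHOLD OF THE APPROXIMATE PROXIMAL METHOD FOR DC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moudafi and Maingé analysed the approximate proximal method for a DC function on $\mathbb R^n$, with steps $c_k$ bounded away from zero and summable errors $\varepsilon_k$. We allow any positive steps for which $t_k=c_0+\dots+c_{k-1}$ tends to infinity. If the objective is bounded below and the approximate subgradients used are bounded, summability can be replaced by $\varepsilon_k=O(t_k^{-p})$ with $p>n$: the values converge and every cluster point is critical. No smoothness, Sard or Kurdyka–Łojasiewicz assumption is needed. For $n\ge13$ we show that both conclusions can fail when $p=n-12$. The threshold exponent is therefore $n+O(1)$.

*Mathematics subject classification:* 49J52, 65K10, 90C26.

*Key words:* DC minimization, Approximate subdifferentials, Nonsummable errors, Vanishing steps.

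## 1. Introduction

Sun, Sampaio and Candido [18] adapted the proximal point algorithm [17] to a difference $f=g-h$ of convex functions, by combining a subgradient step on $h$ with a proximal step on $g$. Moudafi and Maingé [14, Theorem 2.1] allowed $\varepsilon_k$-subgradients in both steps. For $f$ bounded below, $c_k\ge c>0$ and $\sum\varepsilon_k<\infty$, they obtained convergence of the values and, for bounded primal and dual sequences, criticality of the cluster points. Later work gave convergence of the iterates under the Kurdyka–Łojasiewicz property [1, 3] and other inexactness rules [13, 20]. These analyses rely on descent at each iteration, up to summable terms.

With vanishing steps and nonsummable errors, the usual tool is comparison with a differential inclusion [4, 10]. It requires a Sard-type condition, which DC functions need not satisfy. Without such a condition, criticality for the subgradient method on path-differentiable functions is known for the essential accumulation points [6], and it can fail for the others [15]. The quantitative results of [5, 8] concern semialgebraic and similarly structured functions.

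We ask how fast the errors must decay, in terms of the elapsed time $t_k$, when $g$ and $h$ have no structure beyond convexity. Theorem 2.1 contains the theorem of [14]. It also shows that, for $f$ bounded below and bounded subgradients, any power $t_k^{-p}$ with $p>n$ suffices. Theorem 2.2 shows that $p=n-12$ does not suffice when $n\ge13$. The new condition admits nonsummable errors only when the steps are not bounded away from zero.

Several ideas come from elsewhere. Our induction is modelled on Robinson's argument for fictitious play [16], and its packing step is of the kind used for cap coverings [11]. Descent estimates on pieces of different dimensions are also combined in [8]. The counterexample uses a curve of critical points in the manner of Whitney [19], as does [15], and the curve is a snowflake embedding in the sense of Assouad [2]. A dimension-dependent slowdown for fictitious play was found in [9].

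Throughout, $g$ and $h$ are proper, convex and lower semicontinuous on $\mathbb R^n$. We study the pair of problems

$$\min_x\; g(x)-h(x),\qquad \min_w\; h^*(w)-g^*(w).$$

A point $x$ is *critical* for $g-h$ if $\partial g(x)\cap\partial h(x)\ne\emptyset$. Any $w$ in this intersection is then critical for $h^*-g^*$. For $x\in\operatorname{dom}g$, we write $v\in\partial_\varepsilon g(x)$ when

$$g(y)\ge g(x)+\langle v,y-x\rangle-\varepsilon\qquad\forall y\in\mathbb R^n.$$

The Euclidean norm is $|\cdot|$ and $B$ is the closed unit ball. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants depending only on $n$.

## 2. Approximate Proximal Algorithms with Arbitrary Steps

### 2.1 The ε-Proximal Method and Its Convergence

We consider infinite runs of the scheme of [14], with $c_k>0$ and $\varepsilon_k\ge0$.

**Algorithm (PMDC).**

Step 1: Choose $x_0$ and put $k=0$.

Step 2: Choose $w_k\in\partial_{\varepsilon_k}h(x_k)$.

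Step 3: Choose $x_{k+1}\in(I+c_k\partial_{\varepsilon_k}g)^{-1}(x_k+c_kw_k)$, replace $k$ by $k+1$ and return to Step 2.

Equivalently,

$$x_{k+1}=x_k+c_k(w_k-v_k),\qquad w_k\in\partial_{\varepsilon_k}h(x_k),\quad v_k\in\partial_{\varepsilon_k}g(x_{k+1}).\tag{2.1}$$

Note that $f(x_k)$ is finite for $k\ge1$. Put $t_k=\sum_{i<k}c_i$. A *block* is a set of indices $J=[k,l)$ with $1\le k<l$. We write

$$\tau_J=t_l-t_k,\qquad u_J=x_l-x_k,\qquad \Delta_Jf=f(x_l)-f(x_k).$$

Let $\bar v_J,\bar w_J$ be the means of $v_i,w_i$ over $J$ with weights $c_i$, so that $u_J=\tau_J(\bar w_J-\bar v_J)$. Fix any $c>0$, and let $J_k$ be the shortest block starting at $k$ with $\tau_{J_k}\ge c$.

**Theorem 2.1.** *Suppose that $f$ is bounded below along the iterates, that $\sum c_k=\infty$, and that one of the following holds:*

*(a) $\sum\varepsilon_k<\infty$;*

*(b) $(v_k)$ and $(w_k)$ are bounded, and $\varepsilon_k=O(t_k^{-p})$ for some $p>n$.*

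*Then $(f(x_k))$ converges and*

$$\lim_{k\to\infty}\ \sup_{l>k}\frac{|x_l-x_k|}{\max\{c,\,t_l-t_k\}}=0.\tag{2.2}$$

*If $(w_k)$ is bounded, every cluster point of $(x_k)$ is critical for $g-h$. If $(x_k)$ is bounded as well, every cluster point of $(\bar w_{J_k})$ is critical for $h^*-g^*$.*

When $c_k\ge c$ we have $\bar w_{J_k}=w_k$, and case (a) gives the theorem of [14]. Case (b) rests on the next estimate, which involves the largest error in a block instead of the sum of the errors.

**Proposition 2.1.** *There is a constant $C(n)$ such that, if $|v_i|,|w_i|\le L$ and $\varepsilon_i\le\varepsilon$ on a block $J$, then for every $s>0$*

$$\Delta_Jf+s|u_J|\le s^2\tau_J+C(n)\,(1+L/s)^{2n}\,\varepsilon.\tag{2.3}$$

*Proof.* We may assume $\varepsilon>0$. From now on, $J$ and $W$ denote sub-blocks of the given block. Define

$$K_J=\operatorname{conv}\{v_i:i\in J\}+\operatorname{conv}\{w_i:i\in J\},\qquad V_s(J)=\frac{\operatorname{vol}(s^{-1}K_J+B)}{\operatorname{vol}B}.$$

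Then $1\le V_s(J)\le(1+2L/s)^n$. Moreover $V_s(J)$ is nondecreasing in $J$ and nonincreasing in $s$. For a compact convex set $K$, the width

$$\omega(K,u)=\max_{y,y'\in K}\langle y-y',u\rangle$$

is a seminorm in $u$. Call $J$ *$(d,\delta)$-flat* if there is a $d$-dimensional subspace $F$ such that $\omega(K_J,u)\le\delta|u|$ for all $u\in F^\perp$.

Put $\alpha_d=\frac32-\frac d{2n}$. We prove the following statement by induction on $d=0,\dots,n$.

$(P_d)$ *There are $\kappa_d\in(0,1]$ and $C_d\ge2$, depending only on $n$ and $d$, such that for every $s>0$ and every $(d,\kappa_ds)$-flat block $J$,*

$$\Delta_Jf+\alpha_ds|u_J|\le s^2\tau_J+C_d(1+L/s)^dV_s(J)\,\varepsilon.$$

Every block is $(n,0)$-flat, so $(P_n)$ implies (2.3).

*1. The case $d=0$.* For $J=[k,l)$, the subgradient inequalities for $v_{l-1}$ and $w_k$ give

$$\Delta_Jf\le\langle v_{l-1}-w_k,u_J\rangle+2\varepsilon\le-\frac{|u_J|^2}{\tau_J}+\omega(K_J,u_J)+2\varepsilon.\tag{2.4}$$

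The second inequality holds because $v_{l-1}+\bar w_J$ and $\bar v_J+w_k$ belong to $K_J$. Since $|u_J|^2/\tau_J\ge2s|u_J|-s^2\tau_J$, we obtain $(P_0)$ with $\kappa_0=1/2$ and $C_0=2$.

*2. A partition into windows.* Assume $(P_d)$ with $d<n$. Fix $s>0$ and put $\rho=1+L/s$ and $\delta=\kappa s$, where $\kappa\in(0,\kappa_d/2]$ will be chosen in part 3. Let $J$ be $(d+1,\delta)$-flat, with subspace $F$. For $W\subset J$ put

$$M(W)=C_d\rho^dV_s(W)\varepsilon,\qquad r(W)=\frac{4nM(W)}s,\qquad s_W=\max\Big\{s,\frac{|u_W|}{2\tau_W}\Big\},$$

$$E(W)=\Delta_Wf+\alpha_{d+1}s|u_W|-s^2\tau_W.$$

The function $E$ is subadditive under concatenation. We must prove $E(J)\lesssim\rho M(J)$.

Call $W$ *thin* if it is $(d,\kappa_ds_W)$-flat, and *thick* otherwise. A single step is thin, since its set $K_W$ is a point. For thin $W$, apply $(P_d)$ with parameter $s_W$. If $s_W>s$, the function $\sigma\mapsto\sigma^2\tau_W-\alpha_d\sigma|u_W|$ decreases on $[s,s_W]$, because $\alpha_d\ge1$. Hence

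$$E(W)\le M(W)-\frac s{2n}|u_W|\qquad\text{for thin }W.\tag{2.5}$$

Call $W=[i,l)$ *confined* if $|x_k-x_i|\le r(W)$ for $i\le k\le l$. We partition $J$ from left to right into *windows*. At the current index $i$, use the first of the following rules that applies.

* If a confined thick sub-block of $J$ starts at $i$, take it and call it *marked*.
* If an unconfined sub-block of $J$ starts at $i$, take the shortest one.
* Take the rest of $J$.

A marked window satisfies, by the first inequality in (2.4),

$$E(W)\le(2L+\tfrac32s)\,r(W)+2\varepsilon\lesssim\rho M(W).\tag{2.6}$$

A window $W$ of the second kind consists of a confined thin block, possibly empty, and one more step. Since $r$ is monotone, $|u_W|>r(W)$. Applying (2.5) to both parts gives $E(W)\le2M(W)-s\,r(W)/(2n)=0$.

There is at most one window of the third kind. It is confined, hence thin, so $E(W)\le M(J)$.

*3. The block between two marked windows.* For a marked window $W$, let $S_W=K_W+\delta B$, let $z_W$ be its centroid, and put $T_W=\frac12(z_W+S_W)\subset S_W$.

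The classical centroid inequality [7] states that a convex body $S\subset\mathbb R^n$ with centroid $z$ satisfies $\max_{y\in S}\langle y-z,u\rangle\ge\omega(S,u)/(n+1)$ for all $u$. Consequently

$$\omega(S_W,u)\le2(n+1)\max_{y\in S_W}\langle y-y_0,u\rangle\qquad\text{for every }y_0\in T_W.\tag{2.7}$$

Let $W,W'$ be marked windows starting at $i<i'$, with $T_W\cap T_{W'}\ne\emptyset$. We claim that, for a suitable $\kappa$,

$$E([i,i'))\lesssim\rho\,\big(M(W)+M(W')\big).\tag{2.8}$$

Put $u=x_{i'}-x_i$, $\tau=t_{i'}-t_i$ and

$$D=\varepsilon+L\,(r(W)+r(W')),\qquad A=D+\delta|u|.$$

Until $\kappa$ is fixed, the implicit constants do not depend on it.

For $k\in W$ and $k'\in W'$, adding two subgradient inequalities gives $\langle v_k-v_{k'},x_{k'+1}-x_{k+1}\rangle\le2\varepsilon$. Similarly $\langle w_k-w_{k'},x_{k'}-x_k\rangle\le2\varepsilon$. Both windows are confined, so

$$\langle v_k-v_{k'},u\rangle\le2D,\qquad\langle w_k-w_{k'},u\rangle\le2D.\tag{2.9}$$

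Thus $\langle y-y',u\rangle\le4A$ for $y\in S_W$ and $y'\in S_{W'}$. Apply (2.7) at a common point of $T_W$ and $T_{W'}$, in the directions $u$ and $-u$. This gives

$$\omega(S_W,u)+\omega(S_{W'},u)\lesssim A.\tag{2.10}$$

Write $u=u_1+u_2$ with $u_1\in F$ and $u_2\in F^\perp$. If $u_1\ne0$, the subspace $F\cap u_1^\perp$ has dimension $d$. As $W$ is thick, some unit vector $e\in\mathbb Ru_1\oplus F^\perp$ satisfies

$$\kappa_ds_W<\omega(K_W,e)\le\omega(K_W,u_1/|u_1|)+\delta.$$

Since $\delta\le\kappa_ds_W/2$, it follows that

$$s_W|u_1|\lesssim\omega(K_W,u_1)\le\omega(K_W,u)+\delta|u_2|\lesssim A.\tag{2.11}$$

This also holds when $u_1=0$.

The subgradient inequalities for $v_{i'-1}$ and $v_{i'}$ give

$$g(x_{i'})\le g(x_{i'+1})+D\le g(x_i)+\langle v_{i'},u\rangle+2D.$$

Hence $\Delta_{[i,i')}f\le\langle v_{i'}-w_i,u\rangle+3D$. Now

$$v_{i'}-w_i=\big[(v_{i'}+w_{i'})-(\bar v_W+w_i)\big]+\big[\bar w_W-w_{i'}\big]-u_W/\tau_W.$$

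The inner product of the first bracket with $u$ is $\lesssim A$ by (2.10), because $S_W$ and $S_{W'}$ meet. That of the second is at most $2D$ by (2.9).

For the last term, $|u_W/\tau_W|\le2s_W$. Also $u_W/\tau_W-u/\tau\in K_J-K_J$, so the flatness of $J$ gives

$$-\langle u_W/\tau_W,u\rangle\le2s_W|u_1|-|u_2|^2/\tau+\delta|u|.$$

Finally, $|u_2|^2/\tau+s^2\tau\ge2s|u|-2s|u_1|$. Combining these estimates with (2.11) and $\alpha_{d+1}\le3/2$, we obtain

$$E([i,i'))\le-\tfrac12s|u|+C'(D+\kappa s|u|),$$

where $C'$ depends only on $n$ and $\kappa_d$. Fix $\kappa=\kappa_{d+1}=\min\{\kappa_d/2,\,1/(2C')\}$. Then $E([i,i'))\le C'D$, which proves (2.8).

*4. Counting.* If no window is marked, then $E(J)\le M(J)$. Otherwise let $W_1$ be the first marked window. Given $W_j$, let $W_{j+1}$ be the last later marked window whose set $T$ meets $T_{W_j}$. If there is no such window, let $W_{j+1}$ be the next marked window. Stop when the last marked window is reached.

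By construction, $T_{W_j}\cap T_{W_l}=\emptyset$ whenever $l\ge j+2$. All these sets lie in $K_J+sB$. Since $S_W$ contains a translate of $\kappa(K_W+sB)$, we have $\operatorname{vol}T_W\ge(\kappa/2)^n\operatorname{vol}(K_W+sB)$. Therefore

$$\sum_jM(W_j)\le2(2/\kappa)^nM(J).$$

Consider the block from the start of $W_j$ to the start of $W_{j+1}$. Either (2.8) applies to it, or it consists of $W_j$ and windows with $E\le0$, and then (2.6) applies. The rest of $J$ consists of the last marked window and unmarked windows. Thus

$$E(J)\lesssim M(J)+\rho\sum_jM(W_j)\lesssim\rho M(J),$$

which is $(P_{d+1})$. ∎

*Proof of Theorem 2.1.* For $k\ge1$ put $\eta_k=f(x_k)-f(x_{k+1})+2\varepsilon_k$. The two inclusions in (2.1) give

$$0\le g(x_k)-g(x_{k+1})-\langle v_k,x_k-x_{k+1}\rangle+\varepsilon_k\le\eta_k-c_k|w_k-v_k|^2.$$

Hence

$$c_k|w_k-v_k|^2\le\eta_k,\qquad v_k\in\partial_{\eta_k}g(x_k).\tag{2.12}$$

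In case (a), the sequence $f(x_k)+2\sum_{i\ge k}\varepsilon_i$ is nonincreasing and bounded below. So $(f(x_k))$ converges and $\sum\eta_k<\infty$. The Cauchy–Schwarz inequality gives $|x_l-x_k|^2\le(t_l-t_k)\sum_{i\ge k}\eta_i$, and (2.2) follows.

In case (b), choose $\beta$ with $1/2<\beta<p/(2n)$. Consider a block contained in $\{k:2^j\le t_k<2^{j+1}\}$, where $j\ge0$. Without its last step it has duration less than $2^j$. Apply (2.3) to that part with $s=2^{-\beta j}$, and (2.12) to the last step. The increase of $f$ over the block is at most

$$2^{-j(2\beta-1)}+O\big(2^{-j(p-2n\beta)}\big),$$

which is summable in $j$. Thus $f(x_l)\le f(x_k)+o(1)$ as $k\to\infty$, uniformly in $l>k$. Being bounded below, $(f(x_k))$ converges. For each fixed $s>0$, (2.3) now gives $|x_l-x_k|\le s(t_l-t_k)+o(1)$ uniformly in $l>k$. This proves (2.2).

In both cases $\eta_k\to0$, and (2.2) yields

$$\max_{i\in J_k}|x_i-x_k|\to0,\qquad\bar w_{J_k}-\bar v_{J_k}\to0.\tag{2.13}$$

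Suppose $(w_k)$ is bounded. The weighted mean of $|v_i|$ over $J_k$ is then bounded, by (2.12) in case (a) and by assumption in case (b). Let $x_k\to x_\infty$ and $\bar w_{J_k}\to w_\infty$ along a subsequence. Averaging the inequalities expressing $v_i\in\partial_{\eta_i}g(x_i)$ gives, for every $y$,

$$g(y)\ge\min_{i\in J_k}g(x_i)+\langle\bar v_{J_k},y-x_\infty\rangle-o(1).$$

By lower semicontinuity, $w_\infty\in\partial g(x_\infty)$. In the same way $w_\infty\in\partial h(x_\infty)$. Under the stated boundedness assumptions, each cluster point of either sequence belongs to such a pair $(x_\infty,w_\infty)$. ∎

**Remark 2.1.** The proof shows that, when $\varepsilon_k\to0$ and $(v_k),(w_k)$ are bounded, convergence of $(f(x_k))$ alone implies the other conclusions.

**Remark 2.2.** With bounded errors, $(v_k)$ and $(w_k)$ are bounded if the iterates stay in a compact subset of the interiors of both domains. This covers every bounded run for finite $g$ and $h$.

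Constraints are also allowed. Suppose $g$ is $\ell$-Lipschitz on its domain, for instance an indicator function. Then (2.1) gives

$$|w_k-v_k|^2\le(\ell+|w_k|)\,|w_k-v_k|+\varepsilon_k/c_k.$$

So $(v_k)$ is bounded whenever $(w_k)$ is bounded and $\varepsilon_k=O(c_k)$.

**Example.** Let $f$ be bounded below and $(v_k),(w_k)$ bounded. For $c_k=1/(k+1)$, errors of order $(\log k)^{-p}$ with $p>n$ are admissible. For $c_k=(k+1)^{-\gamma}$ with $0\le\gamma<1$, errors of order $k^{-\alpha}$ are admissible as soon as $\alpha>\min\{1,n(1-\gamma)\}$.

### 2.2 A Special Case: The Subgradient Method

An explicit step on $g$ is an approximate proximal step with error $O(c_k)$. This gives a result for the Clarke subdifferential $\partial^Cf$.

**Proposition 2.2.** *Let $g$ and $h$ be finite, and let $c_k=c_0(k+1)^{-\gamma}$ with $n/(n+1)<\gamma\le1$. If $(x_k)$ is bounded and $x_{k+1}\in x_k-c_k\partial^Cf(x_k)$, then $(f(x_k))$ converges and $0\in\partial^Cf(x_\infty)$ at every cluster point $x_\infty$.*

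*Proof.* Since $\partial^Cf\subset\partial g-\partial h$, the chosen subgradient equals $v_k-w_k$ with bounded $v_k\in\partial g(x_k)$ and $w_k\in\partial h(x_k)$. As $g$ is Lipschitz on bounded sets, (2.1) holds with $\varepsilon_k=O(c_k)$.

For $\gamma<1$ we have $c_k=O(t_k^{-\gamma/(1-\gamma)})$ and $\gamma/(1-\gamma)>n$. For $\gamma=1$, the steps decay exponentially in $t_k$. So case (b) of Theorem 2.1 applies. The last assertion follows from (2.13), because $\partial^Cf$ is upper semicontinuous with compact convex values. ∎

### 2.3 A Counterexample

We now show that the exponent in (b) cannot be lowered by more than an absolute constant.

**Theorem 2.2.** *Let $n\ge13$. There are finite convex functions $g,h$ on $\mathbb R^n$, with $g-h$ bounded below, having the following property. For all positive steps with $c_k\to0$ and $\sum c_k=\infty$, there is a run of PMDC with $(x_k),(v_k),(w_k)$ bounded and*

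$$\varepsilon_k=O\big(t_k^{-(n-12)}+c_k\big)$$

*which has a noncritical cluster point and whose values do not converge. In particular, for $c_k=1/(k+1)$ this happens with $\varepsilon_k=O(t_k^{-(n-12)})$.*

We build a curve along which errors are used only to raise one coordinate $\theta_0$ by a very small amount. Exact descent then transfers part of this gain from $\theta_0$ to $\theta_1$, from $\theta_1$ to $\theta_2$, and so on. Each added coordinate reduces the required error by a factor of about $t$.

*Proof.* Put $m=n-13$ and write

$$x=(\theta_0,\dots,\theta_m,\xi,z,b,q,s),\qquad\xi\in\mathbb R^4,\quad z\in\mathbb R^5,$$

the other coordinates being real. We also write $\theta_{m+1}$ for $\xi$.

*1. A curve of critical points.* Define $\Gamma=(\Gamma_0,\Gamma_1):\mathbb R\to\mathbb C^2=\mathbb R^4$ by

$$\Gamma_r(a)=\sum_{j\ge0,\ j\equiv r\ (\mathrm{mod}\ 2)}4^{-j}\exp(\mathrm i\,16^ja).$$

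With $d=\operatorname{dist}(a-a',2\pi\mathbb Z)$, we claim that

$$|\Gamma(a)-\Gamma(a')|^2\asymp d.\tag{2.14}$$

For $d>0$, choose $j\ge0$ with $\alpha=16^jd\in(\pi/16,\pi]$. The $l$-th term of the difference has modulus at most $\min\{4^ld,2\cdot4^{-l}\}$, which gives the upper bound. The component containing the $j$-th term has modulus at least $4^{-j}\big(2\sin(\alpha/2)-(\alpha+2)/15\big)$. The bracket is concave in $\alpha$ and exceeds $1/25$ at both endpoints. This proves (2.14).

We use the following case of the Whitney–Glaeser extension theorem [12]. A function on a compact set satisfying $|\varphi(y)-\varphi(y')|\le C|y-y'|^2$ has an extension whose gradient is Lipschitz and vanishes on that set. By (2.14), there is such a function $\varphi$ on $\mathbb R^4$ with

$$\varphi(\Gamma(a))=\cos a,\qquad\nabla\varphi(\Gamma(a))=0.$$

For $1\le j\le m+1$, let $e_j(a)\in\mathbb R^5$ be the unit vector in the direction of $\big(1,\Gamma(a)+(10j,0,0,0)\big)$. The map $y\mapsto(1,y)/|(1,y)|$ is bi-Lipschitz on bounded sets, and $|\Gamma|\le4/3$. Hence

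$$|e_j(a)-e_j(a')|^2\gtrsim d,\qquad|e_j(a)-e_l(a')|\gtrsim1\quad(j\ne l).\tag{2.15}$$

*2. The trajectory.* Define positive constants by $\sigma_m=4$ and $\sigma_{j-1}^2=16+360\sigma_j^2$. For integers $\nu\ge\nu_0$, with $\nu_0$ large, put

$$s_\nu=2^{-\nu},\quad L_\nu=\nu^{-2},\quad\rho_\nu=\lfloor2^\nu/\nu^3\rfloor,\quad R_{\nu,j}=s_\nu(4\rho_\nu^2)^{j-m-1}\quad(1\le j\le m+1).$$

The curve $x(t)$ passes through stages $\nu=\nu_0,\nu_0+1,\dots$. During stage $\nu$ we keep $s=s_\nu$ and omit the subscript $\nu$. Thus $L\ge\nu\rho s$, $R_{j+1}=4\rho^2R_j$ and $R_{m+1}=s$.

Initially $s=s_{\nu_0}$, $\xi=\Gamma(\nu_0\pi)$, and all other coordinates vanish. At all times,

$$\dot q=q-q^3+\varphi(\xi).$$

Unless stated otherwise, each $\theta_j$ with $j\le m$ decreases at speed $s\sigma_j$ while positive and then rests at $0$, and $\xi,z,b$ are constant.

A *cycle of level $j$ and index $i$*, where $1\le j\le m+1$, has four phases. Write $R=R_j$, $e=e_j(2\pi i/\rho)$ and $Z=(b,\theta_{j-1},\theta_j)$.

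* **Phase I.** If $j=1$, let $\dot\theta_0=\frac32s\sigma_0$ for a time $R/s$. If $j>1$, perform the cycles of level $j-1$ with indices $0,\dots,\rho^2-1$.
* **Phase II.** Let $\dot z=se$ for a time $R/s$.
* **Phase III.** Keep $z=Re$ and move $Z$ along a segment, with total displacement $RV$, as specified below.
* **Phase IV.** Let $\dot z=-se$ and $\dot b=-s$ for a time $R/s$.

For $j\le m$, take $V=(1,-\sigma_{j-1}/2,\,9\sigma_j)$ and $\dot Z=sV$.

Stage $\nu$ consists of the cycles of level $m+1$ with indices $0\le i<N4^\nu$. For these, put $a_i=\pi\big(\nu+i/(N4^\nu)\big)$ and

$$V=\big(1,\,-2,\,(\Gamma(a_{i+1})-\Gamma(a_i))/s\big).$$

Let $\dot Z$ be the orthogonal projection of $(-3s,-4s,q\nabla\varphi(\xi))$ onto the line spanned by $V$.

By (2.14), we can fix the integer $N$, independently of $\nu$, so that each segment $[\Gamma(a_i),\Gamma(a_{i+1})]$ has length at most $s$ and $|\nabla\varphi|\le s/2$ on it. Then $|\varphi(\xi)-\cos a_i|\le s^2/2$ during the cycle, and the equation for $q$ keeps $|q|\le3/2$. It follows that $\dot Z$ is $V$ times a factor in $[2s/3,6s/5]$.

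Between stages, let $\dot s=-s$ for a time $\log2$.

By induction on $j$, a cycle of level $j\le m$ lasts $4R_j/s$, and every cycle of level $j$ begins and ends with

$$z=0,\qquad b=0,\qquad\theta_0=\dots=\theta_{j-1}=0.$$

Indeed, for $j=1$ the coordinate $\theta_0$ returns to $0$ at the end of Phase III. For $1\le j\le m$, the cycle of index $0$ takes $\theta_j$ from $0$ to $8\sigma_jR_j$, and each later cycle adds $6\sigma_jR_j$. After $\rho^2$ cycles, $\theta_j=\frac32\sigma_jR_{j+1}+2\sigma_jR_j$. Phases II and III of the enclosing cycle remove the first term, and Phase IV removes the second.

Within a stage we therefore have the following facts.

* $0\le b\le|z|\le s$, and $0\le\theta_j\lesssim R_{j+1}$ for $j\le m$.
* During a cycle of level $j\le m$ and index $i$, we have $|\theta_j-6\sigma_jR_ji|\lesssim R_j$.
* Cycles with the same level and index trace the same path in the coordinates $(z,Z)$.

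Stage $\nu$ has duration $\asymp4^\nu$. The curve $x(t)$, $t\ge0$, is bounded and Lipschitz.

*3. A first pair of convex functions.* Put

$$\Psi_+=\sum_{j=0}^m\sigma_j\theta_j^++|z|+3|b|,\qquad\Psi_-=2\max\{|z|,|b|\},$$

$$g_1=s\Psi_++\frac{s^2}2+\frac{q^4}4-\frac{q^2}2-q\varphi(\xi)+\mu|x|^2,\qquad h_1=s\Psi_-+\mu|x|^2.$$

Let $X$ be the set of points obtained from the curve by replacing $q$ with any value in $[-2,2]$. Let $\Omega\subset\{s\ge0\}$ be a compact box containing $X$.

Let $\Psi$ be convex and Lipschitz, $\psi\in\partial\Psi(y)$ and $s'\ge0$. Then

$$s'\Psi(y')\ge s\Psi(y)+(s'-s)\Psi(y)+s\langle\psi,y'-y\rangle-|\psi|\,|s'-s|\,|y'-y|.$$

So, for large $\mu$, the vectors given by the product rule are subgradients of $g_1$ and $h_1$ on $\Omega$. Extend both functions from $\Omega$ to finite convex functions on $\mathbb R^n$, by taking the suprema of the corresponding affine minorants.

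For a large constant $\lambda\ge1$, define

$$H=\lambda(s^2+|\xi|^2)+\sum_{\nu\ge\nu_0}L_\nu\Big(|s-s_\nu|+\sum_{j=0}^m\sqrt{\theta_j^2+R_{\nu,j+1}^2}+2\sum_{j=1}^{m+1}(|z|-R_{\nu,j})^+\Big).$$

This function is finite and convex. Put $g_0=g_1+H$ and $h=h_1+H$.

We select $v^0(t)\in\partial g_0(x(t))$ and $w(t)\in\partial h(x(t))$ term by term. Give $\theta_j^+$ the slope $0$ at $0$. In the coordinates $(z,b)$ use the following subgradients.

| | $z=0$ | Phase II | Phase III | Phase IV |
|---|---|---|---|---|
| $\Psi_+$ | $(0,0)$ | $(e,0)$ | $(e,3)$ | $(e,3)$ |
| $\Psi_-$ | $(0,0)$ | $(2e,0)$ | $(2e,0)$ | $(0,2)$ |

For each term of $H$, use the same subgradient in $v^0$ and $w$, with two exceptions.

* In stage $\nu$, the term $L|s-s_\nu|$ contributes $0$ to $v^0$ and $\Psi_+-\Psi_-+s$ to $w$. This number has modulus $\lesssim s$, hence at most $L$ when $\nu_0$ is large.
* In Phase III, the term $2L(|z|-R)^+$ contributes $Le$ to $v^0$ and $(L-s)e$ to $w$.

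Comparing with part 2, we find $\dot x=w-v^0+\zeta$ almost everywhere. Here $|\zeta|\lesssim s$, and $\zeta$ vanishes except in two situations.

* In Phase I of level $1$, its only nonzero coordinate is $\frac52s\sigma_0$, in position $\theta_0$.
* In Phase III, it is supported on the coordinates $Z$ and is orthogonal to $V$. For $j=m+1$ this holds by construction. For $j\le m$ we have $\zeta=s(4,\sigma_{j-1}/2,10\sigma_j)$, so $\langle\zeta,V\rangle=s(4-\sigma_{j-1}^2/4+90\sigma_j^2)=0$.

Put $v=v^0-\zeta$, so that $\dot x=w-v$, and put

$$D_t(x)=g_0(x)-g_0(x(t))-\langle v^0(t),x-x(t)\rangle.$$

This gap is the sum of the corresponding nonnegative gaps of the convex terms of $g_0$.

In the first situation, write $\Delta=|\theta_0-\theta_0(t)|$. The term $L\sqrt{\theta_0^2+R_1^2}$ gives $D_t(x)\gtrsim L\min\{\Delta^2/R_1,\Delta\}$ for all $x$. Since $s/L$ is small, $v(t)\in\partial_{\varepsilon(t)}g_0(x(t))$ with

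$$\varepsilon(t)\lesssim\frac{s^2R_1}L\lesssim\nu^{6m+2}\,2^{-(2m+3)\nu}\lesssim4^{-(m+1)\nu}\lesssim(1+t)^{-(n-12)}.\tag{2.16}$$

*4. The inequality for Phase III.* Let $t$ lie in Phase III of a cycle of stage $\nu$, level $j$ and index $i$. We claim that

$$|\langle\zeta(t),x-x(t)\rangle|\le D_t(x)\qquad\forall x\in X.\tag{2.17}$$

It suffices to bound the left side by a constant times $(\nu^{-1}+\lambda^{-1})D_t(x)$, and then to take $\nu_0$ and $\lambda$ large. None of the estimates below involves $q$, so we may treat $x$ as a point of the curve. In this part $s$ means $s_\nu$.

Suppose $x$ belongs to a stage $\nu'\ne\nu$. Since $s+s_{\nu'}\le3|s-s_{\nu'}|$, the left side is

$$\lesssim s\big(s+s_{\nu'}+|\xi-\xi(t)|\big)\lesssim|s-s_{\nu'}|^2+|\xi-\xi(t)|^2\le D_t(x)/\lambda.$$

Now let $x$ belong to stage $\nu$ or lie between two stages. Write $z=|z|e'$ with $|e'|=1$, and put

$$P=\big||z|-R\big|,\qquad\Delta=|\theta_j-\theta_j(t)|.$$

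The bounds of part 2 give

$$|\langle\zeta(t),x-x(t)\rangle|\lesssim s(P+R+\Delta).\tag{2.18}$$

The gap of the term $2L(|z|-R)^+$ equals $L\big(P+\frac12|z|\,|e-e'|^2\big)$, which is $\gtrsim L(P+R|e-e'|^2)$. For $j\le m$, the gap of $L\sqrt{\theta_j^2+R_{j+1}^2}$ is $\gtrsim L\Delta^2/(\rho^2R)$. For $j=m+1$ we have the gap $\lambda\Delta^2$, with $R=s$ and $\nu\le\rho$. In both cases

$$D_t(x)\gtrsim\nu s\Big(\rho P+\rho R|e-e'|^2+\frac{\Delta^2}{\rho R}\Big).\tag{2.19}$$

This controls the term $sP$ in (2.18). If $z\ne0$, then $x$ lies in Phase II, III or IV of a cycle, of level $j'$ and index $i'$ say. There are four cases.

(i) *$z=0$ or $j'\ne j$.* Then $P=R$, or $|e-e'|\gtrsim1$ by (2.15). The bracket in (2.19) is $\gtrsim\rho R+\Delta^2/(\rho R)\gtrsim R+\Delta$.

(ii) *$j'=j$ and $0<|i-i'|\le\rho/2$.* Then $R+\Delta\lesssim R|i-i'|\lesssim\rho R|e-e'|^2$ by (2.15).

(iii) *$j'=j$ and $|i-i'|>\rho/2$.* For $j\le m$ we have $\Delta\gtrsim\rho R$, so $R+\Delta\lesssim\Delta^2/(\rho R)$. For $j=m+1$, we have $|a_i-a_{i'}|\le\pi$, and (2.14) gives $|\Gamma(a_i)-\Gamma(a_{i'})|\gtrsim s\sqrt\rho$. Hence $\Delta\ge s=R$ for large $\nu_0$, and $s(R+\Delta)\le2\Delta^2\le2D_t(x)/\lambda$.

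(iv) *$j'=j$ and $i'=i$.* The two cycles have the same segment in Phase III, and $\zeta(t)$ is orthogonal to it. In Phases II and IV, the distance from $Z$ to an endpoint of this segment is $\lesssim R-|z|=P$. So the left side of (2.17) is $\lesssim sP$.

This proves (2.17).

*5. The function $g$ and the run.* For $t$ in a Phase III, put $\ell_t(x)=g_0(x(t))+\langle v(t),x-x(t)\rangle$. Define

$$g=\max\Big\{g_0,\ \sup_t\ell_t,\ h-\max_\Omega|g_0-h|\Big\}.$$

The coefficients of the $\ell_t$ are bounded, so $g$ is finite and convex. Clearly $g-h$ is bounded below. By (2.17) and continuity, $g=g_0$ on the closure of $X$. Hence, for almost every $t$,

$$\dot x(t)=w(t)-v(t),\qquad w(t)\in\partial h(x(t)),\quad v(t)\in\partial_{\varepsilon(t)}g(x(t)),$$

where $\varepsilon(t)$ is zero or satisfies (2.16).

Put $x_k=x(t_k)$, and let $v_k,w_k$ be the means of $v,w$ over $[t_k,t_{k+1}]$. The curve is Lipschitz, $v$ and $w$ are bounded, and $g,h$ are Lipschitz on bounded sets. Moving the base point of a subgradient from $x(t)$ to $x_k$ or $x_{k+1}$ therefore adds $O(c_k)$ to its error. After averaging, (2.1) holds with the announced $\varepsilon_k$.

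Next, $\dot q$ does not tend to $0$. If it did, we would have $q^3-q=\cos a_i+o(1)$. In an odd stage, $\cos a_i$ increases from $-1$ to $1$. In a late odd stage, $q$ would thus go from below $-1$ to above $1$. It would pass through $-1/2$ and later through $1/2$, where $q^3-q$ equals $3/8$ and $-3/8$ respectively. This contradicts the increase of $\cos a_i$.

So the curve has a cluster point $\bar x$ at which $q^3-q-\varphi(\xi)\ne0$. Since $c_k\to0$, it is also a cluster point of $(x_k)$. Near $\bar x$ on the line in the direction of $q$, we have $g=g_0$. Both $g$ and $h$ are differentiable along this line at $\bar x$, and their derivatives differ by $q^3-q-\varphi(\xi)$. Hence $\partial g(\bar x)\cap\partial h(\bar x)=\emptyset$. By Remark 2.1, $(f(x_k))$ does not converge. ∎

**Conclusion.** Consider runs of PMDC in $\mathbb R^n$ with $f$ bounded below, $\sum c_k=\infty$ and bounded $(v_k),(w_k)$. Let $p_n$ be the infimum of the exponents $p>0$ for which $\varepsilon_k=O(t_k^{-p})$ always forces convergent values and critical cluster points. We have proved that $p_n\le n$ for all $n$, and that $p_n\ge n-12$ for $n\ge13$. The exact value of $p_n$ remains open. The counterexample uses approximate subgradients, so it does not settle whether the range of $\gamma$ in Proposition 2.2 is optimal.
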